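# How Much is a Score Worth When the Scorer Drifts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who give numeric scores have biases that change as they work, which is a common reason to ask for pairwise comparisons instead. The minimax comparison of the two formats by Shah et al. assumes perfectly calibrated scores. We determine how far it extends. Suppose each worker scores $T$ items with noise variance $\sigma_c^2$ and adds an unknown bias vector from a set $\Theta\subseteq\mathbb R^T$. We prove that, for every adaptive design and every estimator, each worker loses $R(\Theta)/\sigma_c^2$ of her $T$ scores, where $R(\Theta)$ is the minimax risk of denoising a member of $\Theta$. Random ordering attains this bound asymptotically, with the exact constant, uniformly over all $T$ and all star-shaped $\Theta$. If the bias can react to the items already shown, we prove the same formula for fixed $T$, with causal filtering in place of denoising. For drifting biases, these results give closed-form thresholds for when to compare and when to score.

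## 1 Introduction

Peer grading, relevance rating and similar tasks estimate the qualities of many items from human answers. The designer can ask for a numeric score of one item (a *cardinal* measurement) or for the better of two items (an *ordinal* measurement).

Shah et al. [1, 2] compared these choices through their minimax risks. With $d$ items and $n$ measurements, both have squared error of order $d/n$ per item. The choice therefore depends on a threshold between the two noise levels, and that threshold does not depend on $n$ or $d$.

Their scores are unbiased. Yet, as they point out, a main attraction of comparisons is that they avoid the evaluator's bias, which may change over time. A constant bias per worker [3] is handled by the classical theory of block designs [6]. A bias that wanders, jumps at unknown times, or responds to the previous item is outside that theory.

We give one formula for such biases. Imagine that the qualities were known and that the task were to estimate one worker's *bias* from her answers. The minimax risk of that task, in units of the noise variance, is exactly the number of scores that she loses. For a bias that reacts to earlier items, the imagined estimator must work online.

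We first treat a drifting bias, for which the thresholds are explicit. We then give the general bounds, which show that the cardinal risk in [1] remains valid precisely when the denoising risk is $o(T\sigma_c^2)$. The resulting guideline is to randomize the order separately for each worker, and to replace the noise variance of a score by the effective variance computed below.

## 2 Theoretical Comparison of Drifting Scores and Ordinal Measurements

As in [1], the quality vector belongs to
$$\mathcal W_B=\{w\in\mathbb R^d:\ \mathbf 1^\top w=0,\ \|w\|_\infty\le B\}.$$
There are $m$ workers, served in turn. Worker $j$ scores $T\le d$ distinct items $a_{j1},\dots,a_{jT}$, so that $n=mT$. Her answers are
$$y_{jt}=w_{a_{jt}}+b_{jt}+\zeta_{jt},\tag{Biased Cardinal}$$
where the $\zeta_{jt}$ are independent $N(0,\sigma_c^2)$. The bias vector $b_j$ lies in a nonempty set $\Theta\subseteq\mathbb R^T$. We take $\Theta$, $B$ and the noise levels to be known, and consider two kinds of bias.

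- **Preset:** each $b_j$ is an arbitrary fixed element of $\Theta$.
- **Reactive:** $b_{jt}$ is an arbitrary function of $a_{j1},\dots,a_{j,t-1}$, subject to $b_j\in\Theta$ for every order. This allows anchoring on the qualities of earlier items.

A *design* chooses each item using earlier answers and private randomness. The minimax risk and the *effective variance* are
$$\mathfrak M=\inf_{\text{design},\,\hat w}\ \sup_{w,\,b_1,\dots,b_m}\mathbb E\|\hat w-w\|_2^2,\qquad V=\frac{n}{d^2}\,\mathfrak M .$$
Subscripts "pre" and "re" indicate the kind of bias. The *large-sample limit* means $d\to\infty$ and $n/d\to\infty$, at any relative speed, with $B$ and the noise levels fixed. Unbiased scores have $V\to\sigma_c^2$.

Two items shown together share the current bias, which cancels. We therefore keep the ordinal model of [1], in which comparing $i$ with $l$ returns
$$\operatorname{sign}(w_i-w_l+\zeta),\qquad \zeta\sim N(0,\sigma_o^2).\tag{Thurstone}$$
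Let $V_{\rm ord}$ be its effective variance when each pair is compared $n/\binom d2$ times.

In this section the bias has an arbitrary level and a bounded mean-square speed $\eta>0$:
$$\Theta_\eta=\Big\{b:\ \sum_{t<T}(b_{t+1}-b_t)^2\le\eta^2T\Big\}.$$
Put $\sigma_\Delta^2=2\sigma_c^2+\eta^2$. For long sessions, this is the worst-case mean-square noise in the difference of two consecutive scores. The experiments in [1] assess cardinal noise through the signs of exactly these differences. *How small must $\sigma_o$ be, relative to $\sigma_\Delta$, for comparisons to win?*

**Theorem 1.** *Let $\Theta=\Theta_\eta$.*

*(a) In the large-sample limit, with $T\to\infty$ at any rate, $V_{\rm pre}$ converges to a value in $[\sigma_\Delta^2/2,\ \pi^2\sigma_\Delta^2/16]$ that increases strictly with $\eta$. If $\eta^2\ge(8/\pi-2)\sigma_c^2$, then*
$$V_{\rm pre}\to\frac{\pi^2}{16}\,(2\sigma_c^2+\eta^2).$$

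*(b) If $\eta^2>2\sigma_c^2$, the large-sample limit of $V_{\rm re}$ tends to $2\sigma_c^2+\eta^2$ as $T\to\infty$.*

*(c) In the large-sample limit, $\ \frac\pi4\sigma_o^2-o(1)\le V_{\rm ord}\le\frac\pi4e^{4B^2/\sigma_o^2}\sigma_o^2$.*

Part (c) is routine and serves as the benchmark. Its two sides meet as $B/\sigma_o\to0$, the low signal-to-noise regime emphasized in [1]. In that regime the thresholds are as follows.

| Drift | Comparisons win when $\sigma_o^2/\sigma_\Delta^2$ is below |
|---|---|
| None | $2/\pi\approx0.64$ |
| Preset, $\eta^2\ge(8/\pi-2)\sigma_c^2$ | $\pi/4\approx0.79$ |
| Reactive, $\eta^2>2\sigma_c^2$ | $4/\pi\approx1.27$ |

Under reactive drift, comparisons can thus win even when they are noisier than differences of consecutive scores. If a comparison is simply the sign of the difference of two perceptions, so that $\sigma_o^2=2\sigma_c^2$, then under preset drift it wins exactly when $\eta^2>(8/\pi-2)\sigma_c^2$.

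## 3 General Bounds and Ordering Considerations

We now allow a general set $\Theta$. With $Z\sim N(0,I_T)$, its minimax denoising risk is
$$R(\Theta)=\inf_{\hat b}\sup_{b\in\Theta}\mathbb E\|\hat b(b+\sigma_cZ)-b\|_2^2 .$$
A map on $\mathbb R^T$ is *causal* if its $t$-th output depends only on its first $t$ inputs. Let $\vec R(\Theta)$ be the same risk with $\hat b$ restricted to be causal. Both risks are at most $T\sigma_c^2$. Define
$$\nu=1-\frac{R(\Theta)}{T\sigma_c^2},\qquad \vec\nu=1-\frac{\vec R(\Theta)}{T\sigma_c^2}.$$
We call $\Theta$ *star-shaped* if $\lambda\Theta\subseteq\Theta$ for all $\lambda\in[0,1]$. This says only that a weaker version of a possible bias is also possible. Throughout, $C$ denotes a universal constant that may change from line to line.

**Theorem 2.A (Preset).** *For every $\Theta$,*
$$\mathfrak M_{\rm pre}\ge\frac{(d-1)^2}{n\nu/\sigma_c^2+4\pi^2d/B^2}.$$
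*If $\Theta$ is star-shaped, $0<\gamma<\nu$, and $\min\{d,n/d\}\ge C(1+B/\sigma_c)^6\gamma^{-62}$, then*
$$\mathfrak M_{\rm pre}\le\frac{\sigma_c^2d^2}{n(\nu-\gamma)}.$$
*Hence $\sigma_c^2/V_{\rm pre}-\nu\to0$ in the large-sample limit, uniformly over all $T\le d$ and all star-shaped $\Theta\subseteq\mathbb R^T$.*

**Theorem 2.B (Reactive).** *Fix $T$ and a star-shaped $\Theta$ with nonempty interior. In the large-sample limit, $\sigma_c^2/V_{\rm re}\to\vec\nu$.*

Both upper bounds use a non-adaptive design that gives each worker an independent, uniformly random sequence of distinct items. We have not optimized the exponents in the sample-size condition. Its point is that it involves neither $T$ nor $\Theta$. For example, every worker may score all $d$ items while the number of workers grows arbitrarily slowly.

**Proof Sketch. Lower bound:** Draw the biases from a least favorable prior for denoising. Since the items in a session are distinct, the trace of the Fisher information does not depend on the design, and it equals $n\nu/\sigma_c^2$. A reactive worker can also tilt her later biases in response to an item. We show that such tilts can erase everything that later answers say about that item.

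**Upper bound:** We subtract a preliminary estimate of $w$, apply a near-minimax denoiser to each session, and average the residuals by item. There are two obstacles. The denoiser has no known smoothness, and the preliminary error moves its input by a distance of order $\sqrt{Td/n}$, which may diverge. We first show that the minimax risk of a star-shaped set is stable under such perturbations, in every dimension. We then use the random order to linearize the mean of each item's residual by changing only two coordinates at a time. The details are in the Appendix. ∎

The closest earlier work is in robust statistics. Huber [8] showed that the minimax variance of a location estimate is the reciprocal of the least Fisher information. Brown's identity [9] links that information to denoising, a link used in [10, 11]. For fixed $T$, these ideas already suggest the formula in Theorem 2.A. Our contributions are its uniform validity over sets of growing dimension, its optimality among adaptive designs, and Theorem 2.B, for which we know no precedent. Minimax denoising also predicts phase transitions in compressed sensing [12], and minimax arguments for randomization appear in [7]. For human ratings, Wang and Shah [4] study arbitrary monotone miscalibration, and Wang and Pananjady [5] study a rank-based sequential bias. Both concern ranking, and neither gives the risk of estimating qualities.

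Three examples illustrate the formulas.

1. **Offsets.** A subspace of dimension $p$ has $R=p\sigma_c^2$, which recovers the classical loss of $p$ degrees of freedom. Now take $\Theta=\mathbb R\mathbf 1+[-\rho,\rho]^T$ and let $\rho\to0$. Then $R/\sigma_c^2\to1$ and $\vec R/\sigma_c^2\to\sum_{t\le T}1/t$. (The overall and running means give the upper bounds, and a wide Gaussian prior on the offset gives the lower bounds.) An arbitrarily small reaction to earlier items therefore raises the loss from one score per worker to about $\log T$.

2. **Bounded bias.** For $\Theta=[-\rho,\rho]^T$, a coordinatewise estimator is minimax, so $\nu=\vec\nu$. The minimax risk for a normal mean in $[-\rho,\rho]$ with unit noise is $1-\pi^2/\rho^2+o(\rho^{-2})$ [10]. The effective variance is thus asymptotic to $\rho^2/\pi^2$ as $\rho/\sigma_c\to\infty$.

3. **Recalibrations.** Let $\Theta$ consist of the piecewise constant vectors with at most $q-1$ jumps, of any size and at any times. This set is star-shaped, though generally not convex. It contains a $q$-dimensional subspace, and the standard bound for unions of subspaces [19] gives $q\le R/\sigma_c^2\le Cq\log(eT/q)$. Preset recalibrations are therefore asymptotically free if and only if $q=o(T)$.

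Neither the random order nor the shape assumption can be dropped.

**Proposition 3.** *Let $d$ be even. The following hold for every $n$.*

*(a) If $\Theta\supseteq[-\rho,\rho]^T$ and the orders are deterministic and fixed in advance, every estimator has worst-case risk at least $d\min\{\rho,B\}^2$.*

*(b) If $\Theta=(B\mathbb Z)^T$, then $\mathfrak M_{\rm pre}\ge dB^2/4$, although $\nu\to1$ as $B/\sigma_c\to\infty$.*

Part (a) applies to $\Theta_\eta$ with $\rho=\eta/2$. With the fixed designs of [1], any positive drift makes comparisons better once $n$ is large, whatever the noise levels.

## 4 Conclusion

The cardinal risk of [1] keeps its form under miscalibration, provided that the order is randomized. The noise variance must be divided by $\nu$ for preset biases and by $\vec\nu$ for reactive ones, and no design or estimator can do better.

Several questions remain. Our general estimator uses a near-minimax denoiser, and we make no claim about its running time. Theorem 2.B is proved only for fixed $T$. We have also assumed that the bias is additive and that comparisons are free of it. A drifting scale, or a drifting preference for the item shown first, needs further work.

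## Appendix

Appendix A reviews standard tools, and Appendix B contains the proofs. By rescaling, we take $\sigma_c=1$. We write $\|\cdot\|$ for the Euclidean norm, $P=I-\mathbf 1\mathbf 1^\top/d$, and $\phi,\Phi$ for the standard Gaussian density and distribution function.

## A Review of Some Technical Results

### A.1 Fisher information

Let $\theta\in\mathbb R^T$ be finitely supported and independent of $Z$, and let $p$ be the density of $Y=\theta+\sqrt sZ$. Then $J=\mathbb E\|\nabla\log p(Y)\|^2$ is at most $T/s$ and is nonincreasing in $s$. The differential entropy of $Y$ has derivative $J/2$ in $s$, by de Bruijn's identity [20]. At $s=1$, Brown's identity [9] reads
$$J=T-\mathbb E\|\theta-\mathbb E[\theta\mid Y]\|^2.\tag{1}$$

### A.2 The minimax theorem

**Lemma 4.** *The risk $R(\Theta)$ is attained, and it equals the supremum of the Bayes risks of finitely supported priors on $\Theta$. The same holds for $\vec R(\Theta)$ with causal estimators.*

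*Proof.* Let $r$ be the supremum, which is at most the minimax risk. Fix $b_0\in\Theta$ and view estimators as elements of $L^2(N(b_0,I))$, where the causal ones form a closed subspace. For a finite $F\subseteq\Theta$ containing $b_0$ and for $\delta>0$, consider the estimators with risk at most $r+\delta$ on $F$. This set is nonempty by the separating hyperplane theorem in $\mathbb R^F$. It is convex, bounded and, by Fatou's lemma, closed. These sets are thus weakly compact and have the finite intersection property, so they share a point. ∎

### A.3 The van Trees inequality

**Lemma 5** (cf. [16, 17])**.** *Suppose the data arrive in $m$ blocks. Suppose the conditional density of each block given the earlier ones is smooth in $w$ and can be differentiated under the integral. If each block's score has mean squared norm at most $J$ for all $w\in\mathcal W_{B_0}$, then every estimator has worst-case risk on $\mathcal W_{B_0}$ at least*
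$$\frac{(d-1)^2}{mJ+4\pi^2d/B_0^2}.$$

*Proof.* Let $w=Pv$, where the $v_i$ are independent with density $(2/B_0)\cos^2(\pi v_i/B_0)$ on $[-B_0/2,B_0/2]$. Let $\dot\ell$ be the gradient in $v$ of the log joint density of $v$ and the data. The contributions of the prior and the blocks are martingale differences, so $\mathbb E\|\dot\ell\|^2\le4\pi^2d/B_0^2+mJ$. We may assume that $\hat w$ is bounded. Integration by parts gives $\mathbb E\langle\hat w-Pv,\dot\ell\rangle=\operatorname{tr}P=d-1$. Now apply Cauchy–Schwarz. ∎

## B Proofs

Let $X_j$ be the $T\times d$ matrix with rows $\mathbf e_{a_{jt}}^\top$, so that $X_jX_j^\top=I$. For a deterministic or random $x\in\mathbb R^d$, write
$$|x|_p=\Big(\frac1d\sum_i\mathbb E|x_i|^p\Big)^{1/p}.$$
Note that $|Px|_2\le|x|_2$ and $|Px|_4\le2|x|_4$.

We use three lemmas, whose proofs come last. The first is the stability statement.

**Lemma 6.** *Let $\Theta$ be star-shaped and $\Theta^\delta=\{b+v:\ b\in\Theta,\ \|v\|\le\delta\sqrt T\}$. Then $R(\Theta^\delta)\le R(\Theta)+4\sqrt\delta\,T$.*

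The second provides a bounded estimate of the noise.

**Lemma 7.** *Let $\Theta$ be star-shaped, $0<\varepsilon\le1/4$ and $K=1/\varepsilon$. There is a map $\psi:\mathbb R^T\to[-K,K]^T$ with $|\mathbf 1^\top\psi|\le K\sqrt T$ such that, for all $b\in\Theta$ and $v\in\mathbb R^T$,*
$$\tfrac1T\,\mathbb E\|\psi(b+v+Z)-Z\|^2\le1-\nu+15\varepsilon+4K^{10}\|v\|^2/T.\tag{2}$$
*There is also a causal $\psi:\mathbb R^T\to[-K,K]^T$ that satisfies (2) with $\vec\nu$ in place of $\nu$, provided that $v=0$ or $\varepsilon\le T^{-1/2}$.*

The third analyzes one step of the estimator. Fix a current estimate $\tilde w$ with $\mathbf 1^\top\tilde w=0$, a scale $\tau>1$, and a batch of $M$ workers with independent uniformly random orders. Put
$$u=(w-\tilde w)/\tau,\qquad\alpha=\sqrt{1-\tau^{-2}},\qquad k=MT/d.$$
Draw independent $\xi_j\sim N(0,I_T)$ and compute
$$\psi_j=\psi\big((y_j-X_j\tilde w)/\tau+\alpha\xi_j\big).$$
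In the preset case, use the first map of Lemma 7 and set $\tilde\psi_j=\psi_j$. In the reactive case, use the causal map and set $\tilde\psi_{js}=\psi_{js}+\sum_{t>s}\psi_{jt}/(d-t+1)$. The update is
$$G=\frac1k\sum_jX_j^\top\tilde\psi_j,\qquad \hat D=\max\Big\{\varepsilon,\ \frac1{\alpha MT}\sum_j\langle\psi_j,\xi_j\rangle\Big\},\qquad w^+=\tilde w+\frac{\tau PG}{\hat D}.$$
Here $\hat D$ is a Monte Carlo estimate of a divergence, in the spirit of [15].

**Lemma 8.** *Suppose $\nu>22\varepsilon$, $k\ge1$ and $|u|_2\le\varepsilon^6$. In the reactive case, read $\vec\nu$ for $\nu$, and also suppose $\varepsilon\le T^{-1/2}$ and $d\ge4T^2$. Then*
$$|w^+-w|_4\le C\tau K^2\Big[(d^{-1/4}+\|u\|_\infty)|u|_4+\frac{1+|u|_4/\alpha}{\sqrt k}\Big],\tag{3}$$
$$|w^+-w|_2\le\frac{\tau}{\sqrt{k(\nu-16\varepsilon)}}+C\tau K^2\Big[\frac{K^2}{\alpha k}+\frac1{\sqrt{dk}}+\frac{|u|_2}{\alpha\sqrt k}+\frac{|u|_2}{\sqrt d}+|u|_4^2\Big].\tag{4}$$

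### Proof of Theorem 1

The set $\Theta_\eta$ is star-shaped and has nonempty interior. By Theorem 2, parts (a) and (b) reduce to finding the limits of $\nu$ and $\vec\nu$ as $T\to\infty$.

We may use priors that put mass $1-o(1)$ on $\Theta_\eta$. Indeed, by Lemma 7 the estimator $z\mapsto z-\psi(z)$ has risk at most $R+15\varepsilon T$ on $\Theta_\eta$, and at most $(K+1)^2T$ everywhere. The Bayes risk of such a prior is therefore at most $R+o(T)$. The same holds in the causal case.

**(a)** We follow Pinsker [13]. Let $A$ be the $(T-1)\times T$ differencing matrix. In an eigenbasis of $A^\top A$, the set $\Theta_\eta$ is $\{\sum_l\lambda_l^2\theta_l^2\le\eta^2T\}$, where $\lambda_l=2\sin(\pi l/2T)$ for $0\le l<T$. The empirical law of the $\lambda_l$ tends to that of $\Lambda=2\sin U$, with $U$ uniform on $[0,\pi/2]$. We have $\mathbb E\Lambda=4/\pi$ and $\mathbb E\Lambda^2=2$. Choose $\mu$ so that $\mathbb E\Lambda(\mu-\Lambda)_+=\eta^2$.

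Multiplying coordinate $l$ by $(1-\lambda_l/\mu)_+$ gives risk at most
$$\frac{\eta^2T}{\mu^2}+\sum_l(1-\lambda_l/\mu)_+^2=T\,\mathbb E(1-\Lambda/\mu)_++o(T).$$
Conversely, take independent centered Gaussian $\theta_l$ with variances
$$q_l=(1-\delta)(\mu/\lambda_l-1)_+\quad\text{if }\lambda_l\ge\delta,\qquad q_l=0\quad\text{otherwise}.$$
By Chebyshev's inequality, this prior has mass $1-o(1)$ on $\Theta_\eta$. Its Bayes risk $\sum_lq_l/(1+q_l)$ matches the upper bound as $T\to\infty$ and then $\delta\to0$.

Writing $\Lambda_\mu=\max\{\Lambda,\mu\}$, we obtain
$$\nu\to\mathbb E[\Lambda/\Lambda_\mu],\qquad\sigma_\Delta^2=\mathbb E[\Lambda\Lambda_\mu].$$
The first expectation decreases strictly with $\mu$, and hence with $\eta$. The product of the two is at most $\mathbb E\Lambda^2=2$, because both integrands are nondecreasing in $\Lambda$. By Cauchy–Schwarz, it is at least $(\mathbb E\Lambda)^2=16/\pi^2$. Equality holds there when $\mu\ge2$, that is, when $\eta^2\ge8/\pi-2$.

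**(b)** Given $y=b+Z$, estimate $b_1$ by $y_1$, and $b_t$ by $y_t-(y_t-y_{t-1})/\sigma_\Delta^2$ for $t\ge2$. The risk is at most $T-2(T-1)/\sigma_\Delta^2+T/\sigma_\Delta^2$. Hence $\liminf\vec\nu\ge\sigma_\Delta^{-2}$.

Conversely, fix $4\le s<\sigma_\Delta^2$. Since $AA^\top\preceq4I$, we may draw $Ab\sim N(0,sI-AA^\top)$. Then $\|Ab\|^2$ has mean $(s-2)(T-1)$ and variance $O(T)$, so $b\in\Theta_\eta$ with probability $1-o(1)$. The increments of $y$ are independent $N(0,s)$.

Take $b_1$ to be an independent Gaussian whose variance tends to infinity. Then $v_t=\operatorname{Var}(y_t\mid y_{<t})\to s$ for $t\ge2$. The causal Bayes risk in coordinate $t$ is $1-1/v_t$. Hence $\limsup\vec\nu\le1/s$, and we let $s\uparrow\sigma_\Delta^2$.

**(c)** The square $[-t,t]^2$ lies in the disc of radius $\sqrt2\,t$, so $(2\Phi(t)-1)^2\le1-e^{-t^2}$. This gives $\phi^2/(\Phi(1-\Phi))\le2/\pi$. The lower bound follows from Lemma 5 with $n$ blocks and $J=4/(\pi\sigma_o^2)$.

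For the upper bound, let $x_e$ and $y_e$ be the differencing vector and outcome of comparison $e$. Let $F'(t)=2\Phi(t/\sigma_o)-1$, and minimize $\sum_e[F(x_e^\top w)-y_ex_e^\top w]$ over $\mathcal W_B$. This function is strongly convex on $\mathcal W_B$ with parameter
$$\lambda=\frac{2\phi(2B/\sigma_o)}{\sigma_o}\cdot\frac{2n}{d-1}.$$
Its gradient at the true $w$ is a sum of independent centered vectors and has mean squared norm at most $2n$. First-order optimality bounds the risk by $2n/\lambda^2$, as required. ∎

### Proof of Theorem 2.A

**Lower Bounds:** Draw the $b_j$ independently from a finitely supported prior on $\Theta$, and let $p$ be the density of $b_j+\zeta_j$. Condition on the design's private randomness and on the earlier workers. Each $a_{jt}$ is then a function of $y_{j1},\dots,y_{j,t-1}$.

Given $b_j$, the density of $y_j$ is $\prod_t\phi(y_{jt}-w_{a_{jt}}-b_{jt})$. Averaging over $b_j$ gives $p(y_j-X_jw)$, where $X_j$ is a function of $y_j$. Since $X_j$ takes finitely many values, we may differentiate under the integral.

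The score is $-X_j^\top\nabla\log p(b_j+\zeta_j)$. Because $X_jX_j^\top=I$, its mean squared norm is the quantity $J$ in (1), whatever the design. By Lemma 4, the prior can make $J$ arbitrarily close to $T\nu$. Lemma 5 with $B_0=B$ completes the proof.

**Upper Bounds:** Put $\varepsilon=\gamma/22$ and $\beta=1+B$. The hypothesis gives $\min\{d,n/d\}\ge C\beta^6K^{62}$, with $C$ as large as we need.

*Preliminary estimate.* Use consecutive batches of $2^\ell\lceil d/T\rceil$ workers for $\ell=0,\dots,L$, where $L$ is the largest integer with $2^{L+1}\lceil d/T\rceil\le\varepsilon m$. This uses at most $\varepsilon m$ workers. The corresponding values of $k$ satisfy $k_\ell=2^\ell k_0$, $k_0\in[1,2]$ and $k_L\ge\varepsilon n/(4d)$.

Start at $\tilde w=0$. On each batch, take one step with $\tau=C_0\beta K^6$, clip the coordinates to $[-B,B]$, and apply $P$. At every step $\|u\|_\infty\le3B/\tau\le3\varepsilon^6/C_0$ and $\alpha\ge1/2$. Clipping and centering increase the $|\cdot|_4$ error by a factor of at most two.

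Let $E_\ell$ be that error after batch $\ell$, with $E_{-1}\le B$. For a large universal $C_0$, applying (3) conditionally on the earlier batches gives
$$E_\ell\le\tfrac14E_{\ell-1}+C\beta K^8/\sqrt{k_\ell}.$$
By induction, $E_\ell\le2C\beta K^8/\sqrt{k_\ell}$. The last iterate therefore satisfies
$$|\tilde w-w|_4\le C\beta K^9\sqrt{d/n}.\tag{5}$$

*Final step.* Take one step on all remaining workers with $\tau^2=1/(1-\varepsilon)$, and project onto $\mathcal W_B$ to obtain $\hat w$. Now $\alpha^2=\varepsilon$ and $(1-\varepsilon)n/d\le k\le n/d$.

By (5) and Markov's inequality, the event $\|u\|>\varepsilon^6\sqrt d$ has probability at most $C\beta^4K^{60}/k^2$. The loss per item is at most $4B^2$, so this event contributes at most $\varepsilon^2/k$ to $|\hat w-w|_2^2$.

Outside this event, apply (4) conditionally on $\tilde w$. By (5), the root mean square of its second term is at most
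$$\frac\tau{\sqrt k}\cdot\frac{C\beta^2K^{20}}{\sqrt{\min\{d,k\}}}\le\frac{\tau\varepsilon}{\sqrt k}.$$
Consequently,
$$|\hat w-w|_2^2\le\frac{\tau^2}k\Big(\frac1{\sqrt{\nu-16\varepsilon}}+2\varepsilon\Big)^2\le\frac dn\cdot\frac{(1+2\varepsilon)^2}{(1-\varepsilon)^2(\nu-16\varepsilon)}\le\frac d{n(\nu-22\varepsilon)}.\qquad∎$$

### Proof of Theorem 2.B

**Lower Bounds:** We project the score away from the nuisance directions, as in semiparametric theory [18]. The work is in identifying what remains.

Fix $\delta>0$. Take a nearly least favorable prior from Lemma 4, and mix in a small multiple of the uniform law on a cube inside $\Theta$. This gives a compactly supported prior $\Pi$ on $\Theta$, with an atom, whose causal Bayes risk is at least $\vec R-\delta$. Let $b\sim\Pi$ and $y=b+Z$.

*Step 1: a reactive worker.* Let $\mathcal G_s$ be the space of bounded functions $g(b)$ with $\mathbb E[g\mid b_{\le s}]=0$, and choose $g_s\in\mathcal G_s$ for each $s\le T$. For an order $a$ and $\|w\|_\infty\le B_0$, set
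$$\Pi_{w,a}(db)=\Big(1+\sum_sw_{a_s}g_s(b)\Big)\Pi(db).$$
For small $B_0\le B$, this is a probability measure with density at least $1/2$ relative to $\Pi$.

The terms with $s\ge t$ vanish from the marginal of $b_{\le t}$. Hence the conditional law of $b_t$ given $b_{<t}$ depends on $a$ only through $a_{<t}$. Sample from these conditional laws by their quantile functions, using uniform variables drawn in advance. The result is a random reactive bias with law $\Pi_{w,a}$ under each order $a$. Give the workers independent copies of it.

As in the preset case, a worker's answers have density $p_{X(y)w}(y)$ under any adaptive design, where
$$p_x(y)=\int\Big(1+\sum_sx_sg_s(b)\Big)\prod_t\phi(y_t-x_t-b_t)\,\Pi(db).$$
Since $XX^\top=I$, the mean squared norm of the score is at most
$$\int\sup_{\|x\|_\infty\le B_0}\frac{\|\nabla_xp_x(y)\|^2}{p_x(y)}\,dy\ \xrightarrow[B_0\to0]{}\ \sum_s\mathbb E\big(\mathbb E[Z_s+g_s(b)\mid y]\big)^2.\tag{6}$$
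Dominated convergence applies because the integrand is bounded by a multiple of $(1+\|y\|^2)e^{-\|y\|^2/4}$.

*Step 2: choosing the tilts.* Let $H_s$ be the closure in $L^2(y)$ of $\{\mathbb E[g\mid y]:g\in\mathcal G_s\}$. We claim that every $\chi\perp H_s$ is a function of $y_{\le s}$.

Since $\Pi$ has an atom, $\chi$ is square integrable under some $N(b_0,I)$. Thus $F(b)=\mathbb E\chi(b+Z)$ is finite and real-analytic on $\mathbb R^T$. Orthogonality says that $\mathbb E[F(b)g(b)]=0$ for all $g\in\mathcal G_s$. Taking $g=F-\mathbb E[F\mid b_{\le s}]$ shows that $F$ is $\Pi$-almost surely a function of $b_{\le s}$.

It follows that $\partial_tF=0$ for $t>s$ on the cube, and therefore everywhere. The functions $\chi$ and $\bar\chi(y)=\mathbb E_Z\chi(y_{\le s},Z_{>s})$ then have the same mean under every $N(b,I)$. The Gaussian location family is complete, so $\chi=\bar\chi$ almost everywhere. This proves the claim.

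The infimum over $g_s$ of the $s$-th term in (6) is the squared norm of the projection of $\mathbb E[Z_s\mid y]$ onto $H_s^\perp$. By the claim, it is at most
$$\mathbb E\big(\mathbb E[Z_s\mid y_{\le s}]\big)^2=1-\mathbb E\big(b_s-\mathbb E[b_s\mid y_{\le s}]\big)^2.$$
These terms sum to at most $T\vec\nu+\delta$. We can therefore choose the $g_s$, and then $B_0$, so that Lemma 5 applies with $J=T\vec\nu+3\delta$. These choices do not depend on $d$ or $n$. Taking the large-sample limit and then $\delta\to0$ gives $\limsup1/V_{\rm re}\le\vec\nu$.

**Upper Bounds:** There is nothing more to prove if $\vec\nu=0$. Otherwise, note that the upper bound in Theorem 2.A used the bias model only through Lemma 8. For every small enough $\varepsilon$, the same argument gives $V_{\rm re}\le1/(\vec\nu-22\varepsilon)$ once $d$ and $n/d$ are large. ∎

### Proof of Proposition 3

Let $v\in\{\pm1\}^d$ have sum zero.

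(a) Take $w=\pm\min\{\rho,B\}v$ and $b_j=-X_jw$. Both signs give the same law for the data, so the risk under one of them is at least $\|w\|^2$.

(b) Rounding to the lattice shows that $\nu\to1$. Now draw the $b_{jt}$ independently and uniformly from $B\{-N,\dots,N\}$. Coupling the answers one at a time shows that, under any design, the laws for $w=0$ and $w=Bv$ are within $n/(2N+1)$ in total variation. As $N\to\infty$, the two-point bound tends to $\|Bv\|^2/4$. ∎

### Proof of Lemma 6

We use the continuity of entropy under small displacements, an idea from [14]. Take any finitely supported law of $(b,v)$ with $b\in\Theta$ and $\|v\|\le\delta\sqrt T$. For $s\ge1$, let $H(s,\lambda)$, $J(s,\lambda)$ and $p$ be the entropy, Fisher information and density of $Y=b+\lambda v+\sqrt sZ$. Then
$$|\partial_\lambda H|=|\mathbb E\langle\nabla\log p(Y),v\rangle|\le\sqrt{J(s,\lambda)}\;\delta\sqrt T\le\delta T.$$
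Since $b/\sqrt s\in\Theta$, scaling and (1) give $J(s,0)\ge\nu T/s$. For $h>0$, monotonicity of $J$ and de Bruijn's identity yield
$$\begin{aligned}\tfrac h2J(1,1)&\ge H(1+h,1)-H(1,1)\\&\ge H(1+h,0)-H(1,0)-2\delta T\ \ge\ \frac{h\nu T}{2(1+h)}-2\delta T.\end{aligned}$$
Thus $J(1,1)/T\ge\nu-h-4\delta/h$. With $h=2\sqrt\delta$, identity (1) bounds the Bayes risk for $b+v$ by $T(1-\nu+4\sqrt\delta)$. Now apply Lemma 4 to $\Theta^\delta$. ∎

### Proof of Lemma 7

Let $Z'$ be $Z$ with its coordinates clipped to $[-K,K]$. Fourth-moment bounds give
$$\mathbb E\|Z-Z'\|^2\le3\varepsilon^2T,\qquad\mathbb P(|\mathbf 1^\top Z'|>K\sqrt T)\le3\varepsilon^4.$$
Let $\mathcal K=\{x\in[-K,K]^T:|\mathbf 1^\top x|\le K\sqrt T\}$. Approximate $Z$ by $Z'$ when $Z'\in\mathcal K$, and by $0$ otherwise. Since $\mathbb E\|Z\|^4\le3T^2$, Cauchy–Schwarz gives $\mathbb E\operatorname{dist}(Z,\mathcal K)^2\le6\varepsilon^2T$.

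Let $\hat b$ be minimax for $\Theta^{\varepsilon^4}$, and let $\psi(z)$ be the projection of $z-\hat b(z)$ onto $\mathcal K$. Projection is a contraction. So for $\|v\|\le\varepsilon^4\sqrt T$, Lemma 6 bounds the left side of (2) by
$$\Big(\sqrt{\min\{1,\,1-\nu+4\varepsilon^2\}}+\sqrt6\,\varepsilon\Big)^2\le1-\nu+15\varepsilon.$$
For larger $v$, the left side is at most $(K+1)^2\le4K^{10}\|v\|^2/T$.

For the causal map, let $\hat b$ attain $\vec R(\Theta)$, and clip $z-\hat b(z)$ coordinatewise. At $v=0$, the same argument gives the bound $1-\vec\nu+7\varepsilon$. Next, for any measurable $h$ with $|h|\le K$, Gaussian integration by parts shows that $f(x)=\mathbb Eh(x+Z)$ satisfies
$$\nabla f(x)=\mathbb E[h(x+Z)Z],\qquad\|\nabla f\|\le K,\qquad\|\nabla^2f\|_{\rm op}\le\sqrt2K.\tag{7}$$
Expand the square in (2), and apply (7) to each coordinate of $\psi$ and to its square. This shows that the left side is $4K^2$-Lipschitz in $v$. If $\varepsilon\le T^{-1/2}$ and $\|v\|\le\varepsilon^4\sqrt T$, it therefore increases by at most $4\varepsilon$. Larger $v$ are handled as before. ∎

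### Proof of Lemma 8

The argument of $\psi$ for worker $j$ is $b_j/\tau+X_ju+Z_j$. Here $b_j/\tau\in\Theta$, and $Z_j=\zeta_j/\tau+\alpha\xi_j$ is standard Gaussian and independent of $(X_j,b_j)$.

*The slope.* Define
$$D=\frac1{MT}\sum_j\mathbb E\langle\psi_j,Z_j\rangle,\qquad S=\frac1{MT}\sum_j\mathbb E\|\psi_j\|^2.$$
Apply (2) conditionally on the order, and use $\mathbb E\|X_ju\|^2=T|u|_2^2$. This gives $2D-S\ge\nu-16\varepsilon$, and hence
$$D\ge\varepsilon,\qquad S/D^2\le1/(\nu-16\varepsilon).\tag{8}$$
Since $\mathbb E[\xi_j\mid Z_j,X_j]=\alpha Z_j$, the average in the definition of $\hat D$ has mean $D$. It averages $M\ge k$ independent terms, each of $L^4$ norm at most $CK/\alpha$. Thus
$$\|\hat D-D\|_{L^4}\le CK/(\alpha\sqrt k).\tag{9}$$

*The fluctuation.* Let $N=G-\mathbb EG$. In both cases $\|\tilde\psi_j-\psi_j\|_\infty\le K/\sqrt d$. Each coordinate of $X_j^\top\tilde\psi_j$ is bounded by $2K$ and is nonzero with probability at most $T/d$. Expanding second and fourth moments over the independent workers, and using $k\ge1$, gives
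$$|N|_2\le\frac{\sqrt S+K/\sqrt d}{\sqrt k},\qquad|N|_4\le\frac{CK}{\sqrt k}.\tag{10}$$

*The mean.* We claim that, for some scalar $c$,
$$\mathbb EG=c\mathbf 1+Du+r,\qquad|r|_p\le CK\big(d^{-1/p}|u|_p+|u|_{2p}^2\big)\quad(p=2,4).\tag{11}$$
By averaging, it suffices to treat one worker, for whom $G=(d/T)X^\top\tilde\psi$. We drop the index $j$, so that subscripts on $\psi$ now denote positions.

*Preset case.* Let $f(x)=\mathbb E\psi(b/\tau+x+Z)$. Exchanging the labels $i$ and $a_t$ turns a uniform order into a uniform order conditioned on $a_t=i$. It changes $Xu$ by
$$\Delta_{ti}=(u_i-u_{a_t})(\mathbf e_t-X\mathbf e_i),\qquad\|\Delta_{ti}\|^2\le2(u_i-u_{a_t})^2.$$
Therefore $\mathbb EG_i=\frac1T\sum_t\mathbb Ef_t(Xu+\Delta_{ti})$. Expand around $Xu$ using (7), and collect the terms that do not depend on $i$ into $c$:
$$\mathbb EG_i=c+Du_i-\frac{u_i}T\mathbb E\big[(\mathbf 1^\top\psi)(X^\top Z)_i\big]+\frac1T\mathbb E\big[\langle Xu,\psi\rangle(X^\top Z)_i\big]+O\big(K(u_i^2+|u|_2^2)\big).$$
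The variables $(X^\top Z)_i$ are orthogonal and have variance $T/d\le1$. Since $|\mathbf 1^\top\psi|\le K\sqrt T$, the third term is at most $K|u_i|/\sqrt d$ in absolute value. By Bessel's inequality, the squares of the fourth term sum over $i$ to at most
$$T^{-2}\,\mathbb E\langle Xu,\psi\rangle^2\le K^2|u|_2^2.$$
Its $|\cdot|_p$ norm is thus at most $Kd^{-1/p}|u|_2$. This proves (11).

*Reactive case.* Let $U_t$ be the set of items not shown before time $t$, and let $p_t$ be the uniform probability vector on it. By the definition of $\tilde\psi$, the vector $X^\top\tilde\psi$ equals $\sum_t\psi_t(\mathbf e_{a_t}-p_t)$ plus a multiple of $\mathbf 1$.

Condition on $a_{<t}$, which fixes $b_{\le t}$. By causality, $\mathbb E[\psi_t\mid a_{\le t}]=f(u_{a_t})$ for a function $f$ of one variable that obeys the derivative bounds in (7). Writing "avg" for the average over $l\in U_t$, we have
$$d\,\mathbb E[\psi_t(\mathbf e_{a_t}-p_t)_i\mid a_{<t}]=d\,p_{ti}\big(f(u_i)-\operatorname{avg}f(u_l)\big).$$
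The last factor is at most $CK(|u_i|+|u|_2)$ in absolute value, and $\mathbb E|d\,p_{ti}-1|\le2T/d\le d^{-1/2}$. So we may replace $d\,p_{ti}$ by $1$ within the error allowed in (11). Expanding around each $u_l$ gives
$$f(u_i)-\operatorname{avg}f(u_l)=u_i\operatorname{avg}f'(u_l)-\operatorname{avg}\big(u_lf'(u_l)\big)+O\big(K(u_i^2+|u|_2^2)\big).$$
Here $\operatorname{avg}f'(u_l)=\mathbb E[\psi_tZ_t\mid a_{<t}]$, and the second term does not depend on $i$. Taking expectations and averaging over $t$ proves (11).

*Combining the bounds.* Since $Pu=u$,
$$\frac{w^+-w}\tau=\frac{PN+Pr+(D-\hat D)u}{\hat D}.$$
Bound (3) follows from (9)–(11), $1/\hat D\le K$ and $|u|_8^2\le\|u\|_\infty|u|_4$. For (4), treat the last two terms in the same way with $p=2$. For the first term, (8)–(10) give
$$\Big|\frac{PN}{\hat D}\Big|_2\le\frac{|N|_2}D+K^2\|\hat D-D\|_{L^4}|N|_4\le\frac1{\sqrt{k(\nu-16\varepsilon)}}+\frac{K^2}{\sqrt{dk}}+\frac{CK^4}{\alpha k}.\qquad∎$$

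## References

[1] N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. Wainwright. When is it better to compare than to score? arXiv:1406.6618, 2014.

[2] The same authors. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.

[3] C. Piech et al. Tuned models of peer assessment in MOOCs. *EDM*, 2013.

[4] J. Wang, N. B. Shah. Your 2 is my 1, your 3 is my 9: handling arbitrary miscalibrations in ratings. arXiv:1806.05085.

[5] J. Wang, A. Pananjady. Modeling and correcting bias in sequential evaluation. arXiv:2205.01607.

[6] R. A. Bailey, P. J. Cameron. Using graphs to find the best block designs. arXiv:1111.3768.

[7] C.-F. Wu. On the robustness and efficiency of some randomized designs. *Ann. Statist.*, 1981.

[8] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[9] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 1971.

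[10] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 1981.

[11] P. J. Bickel, J. R. Collins. Minimizing Fisher information over mixtures of distributions. *Sankhyā A*, 1983.

[12] D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.

[13] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[14] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

[15] S. Ramani, T. Blu, M. Unser. Monte-Carlo SURE. *IEEE Trans. Image Process.*, 2008.

[16] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

[17] B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. *NIPS*, 2014.

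[18] P. J. Bickel, C. Klaassen, Y. Ritov, J. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*, 1993.

[19] L. Birgé, P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 2001.

[20] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control*, 1959.
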